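# On the Exact Efficiency Gain of a Principal Varying Coefficient Model

Claude

*Autonomous unpublished manuscript*

**Abstract** The principal varying coefficient model (PVCM) of Jiang, Wang, Xia and Jiang (2013) replaces the $p$ functions of a varying coefficient model (VCM) by $d$ principal functions. We ask how much this can reduce the minimax mean squared error at a point. We assume an orthonormal sub-Gaussian design with a uniform index, Gaussian errors of variance $\sigma^2$, periodic Sobolev smoothness $m$, and $p\to\infty$ with $p\le n^{1-1/(2m)-\epsilon_0}$. For $d=1$ we find the asymptotic ratio of the two minimax risks, including its constant, at every signal strength. The same formula is a lower bound for every fixed $d$. It is attained by Efron–Morris shrinkage when $p\gg n^{1/(2m+1)}$. No estimator gains anything over VCM if the variances of the principal functions are only known to exceed $(2m-1)p\sigma^2/n$. For $d=1$ and $p\gtrsim n^{1/(2m+1)}$, the constant $2m-1$ is sharp.

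KEY WORDS: exact minimax constant; pointwise risk; principal function; singular value shrinkage; spiked matrix; varying coefficient model.

## 1. INTRODUCTION

Let $Y$ be a scalar response, $X\in\mathbb R^p$ a predictor and $U\in[0,1]$ an index variable, related by the VCM $Y=X^\top\beta(U)+\varepsilon$. Jiang et al. (2013) observed that fitted coefficient functions can be nearly linearly dependent, and proposed the PVCM

$$\beta(u)=\theta+B\gamma(u),\qquad B\in\mathbb R^{p\times d}. \tag{1.1}$$

In their theory $p$ and $\beta$ are fixed, and $\beta(u_0)$ is estimated as accurately as if $B$ were known. With orthonormal predictors and homoscedastic errors, the asymptotic total variance is then $d/p$ times that of VCM. This suggests an advantage that grows without bound with $p$. However, $B$ also becomes harder to learn as $p$ grows.

An informal example shows the difficulty. Let $\tau=p\sigma^2/n$ and $\beta(u)=b\gamma(u)$, where $b$ is a random unit vector and $\gamma$ is a known narrow bump at $u_0$ with $\int\gamma^2=y\tau$. The best estimator of $b$ has squared error about $1/(1+y)$. A bound on $\int(\gamma'')^2$ allows $\gamma(u_0)^2$ to be proportional to $y^{3/4}$. The error in $\beta(u_0)$ is thus proportional to $y^{3/4}/(1+y)$, which increases until $y=3$. We show that its value at $y=3$ is the whole minimax risk of VCM.

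A single bump is not always the hardest case. A principal function can also spread its variance over many small oscillations, which reveal less about $b$. We solve the resulting trade-off under the assumptions in the abstract. The solution is a lower bound for all estimators and every fixed $d$. We attain it when $d=1$, and for every fixed $d$ when $p\gg n^{1/(2m+1)}$.

Section 2 sets up the problem and reviews related work. Section 3 gives the minimax risk, and Section 4 gives an adaptive estimator for large $p$. Section 5 evaluates the bound numerically, and Section 6 concludes. The conditions and proofs are in the Appendix.

## 2. MODEL REPRESENTATION AND RISK

We observe $n$ independent copies of $(Y,X,U)$. Here $U$ is uniform, $E(XX^\top|U)=I_p$, and $\varepsilon\sim N(0,\sigma^2)$ is independent of $(X,U)$. Fix an integer $m\ge1$ and $L>0$, and write $|\cdot|$ for the Euclidean norm.

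The VCM class $\mathcal V$ consists of the 1-periodic functions $\beta$ in the Sobolev space of order $m$ with

$$\Big|\int_0^1\beta\Big|\le L,\qquad \int_0^1|\beta^{(m)}|^2\le L^2 .$$

Let $\Sigma_\beta=\mathrm{cov}\{\beta(U)\}$. The PVCM class $\mathcal P_d(\lambda)$ consists of those $\beta\in\mathcal V$ for which $\Sigma_\beta$ has rank at most $d$ and $d$th largest eigenvalue at least $\lambda\ge 0$. For a fixed point $u_0$, define

$$R(\mathcal F)=\inf_{\hat\beta}\sup_{\beta\in\mathcal F}E|\hat\beta-\beta(u_0)|^2,\qquad \mathrm{RE}_d=\frac{R\{\mathcal P_d(\lambda)\}}{R(\mathcal V)} .$$

Thus $\mathrm{RE}_d\le1$, and a small value means a large gain. Put

$$r=1-\frac1{2m},\qquad \tau=\frac{p\sigma^2}{n},\qquad h=\Big(\frac{\tau}{L^2}\Big)^{1/(2m)},\qquad x=\frac\lambda\tau,\qquad \rho=\pi ph. \tag{2.1}$$

Here $h$ is the VCM bandwidth and $x$ measures signal strength. The quantity $\rho$ is of order one exactly when $p\asymp n^{1/(2m+1)}$.

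Take the orthonormal basis with $\phi_0=1$ and $\phi_{2j-1},\phi_{2j}=\sqrt2\cos\{2\pi j(u-u_0)\mp\pi/4\}$, so that $\phi_k(u_0)=1$. Write $\beta=\theta+\sigma n^{-1/2}\sum_{k\ge1}M_k\phi_k$ and $\omega_k=2\pi\lceil k/2\rceil h$. Then $\pi kh\le\omega_k\le\pi(k+1)h$. The smoothness constraint and the covariance become

$$\sum_k\omega_k^{2m}|M_k|^2\le p,\qquad \Sigma_\beta=\frac\tau p\sum_kM_kM_k^\top. \tag{2.2}$$

Let $K=\lfloor n^{1/(2m)}\rfloor$ and $M=(M_1,\dots,M_K)$. Lemma 1 reduces the regression problem, with risk measured in units of $\tau/h$, to

$$\text{estimating }\ \mu=(h/p)^{1/2}\sum_{k\le K}M_k\ \text{ from }\ \mathbb Y=M+\mathbb Z, \tag{2.3}$$

where $\mathbb Z$ has independent standard normal entries.

The closest earlier results concern rates. Klopp and Pensky (2013) gave integrated and pointwise upper bounds for a nuclear norm estimator, and He et al. (2018) studied sparse reduced-rank spline estimators. Klopp and Pensky (2015) obtained minimax rates under sparsity. Rates for a shared subspace appear in Cai and Zhang (2018) and Cai et al. (2026). The boundary $p\asymp n^{1/(2m+1)}$ occurs in the functional tensor bounds of Han et al. (2021).

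Exact constants are known for other problems. Matsuda (2022) found them for integrated loss over multivariate Sobolev ellipsoids without a rank constraint. Miolane (2017) and Behne and Reeves (2022) found Bayes risks for rank-one matrices with given priors and proportional dimensions. We are not aware of an earlier exact pointwise minimax risk for (1.1).

## 3. MINIMAX EFFICIENCY OF PVCM

Define

$$c_m=\frac1{2m\sin\{\pi/(2m)\}},\qquad \Theta(y,\ell)=\Big(\frac yr\Big)^r\Big(\frac{\ell}{1-r}\Big)^{1-r},\qquad \psi_q(v)=\frac{qv^2}{1+qv}.$$

Let $\mathcal E(x,\rho)$ be the supremum of $(1-q)\Theta(y,\ell)$ over $q\in(0,1)$, $y,\ell\ge0$ and measurable $v:(0,\infty)\to[0,\infty)$, subject to

$$y+\int v\ge x,\qquad \ell+\int(\rho s)^{2m}v(s)\,ds\le1,\qquad y+\int\psi_q(v)\le\frac q{1-q}. \tag{3.1}$$

In this problem $y$ and $\ell$ are the variance and roughness of a bump at $u_0$, and $v$ is the spectrum of the oscillations. The number $q$ is the squared cosine with which the loading can be recovered. With equality, the last constraint is the fixed point equation familiar from the Bayesian literature cited above.

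**Theorem 1.** *Under conditions (C.1)–(C.4) in the Appendix, $R(\mathcal V)=\{c_m+o(1)\}\tau/h$. For every fixed $d$ and every sequence $\lambda$,*

$$\mathrm{RE}_d\ge\mathcal E(x,\rho)-o(1).$$

**Theorem 2.** *Under (C.1)–(C.4), $\mathrm{RE}_1=\mathcal E(x,\rho)+o(1)$ for every sequence $\lambda$.*

Neither theorem requires $x$ or $\rho$ to converge or to stay bounded. The estimator behind Theorem 2 first builds a short list of candidate loadings from eigenvectors and resolvents of weighted versions of $\mathbb Y\mathbb Y^\top$. It then projects an undersmoothed estimator on their span.

The function $\mathcal E$ simplifies at both ends of the range of $\rho$. Put

$$\mathcal E_\infty(x)=\sup_{y\ge x}\frac{\Theta(y,1)}{1+y}=\begin{cases}1,&x\le2m-1,\\[2pt] \dfrac{2m}{1+x}\Big(\dfrac{x}{2m-1}\Big)^{r},&x>2m-1.\end{cases} \tag{3.2}$$

Also put $\kappa=2(2m+1)(4m+1)^{-1-1/(2m)}\rho\,x^{2+1/(2m)}$ and

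$$\mathcal E_0(\kappa)=\sup_{0<q,\ell<1}(1-q)\,\Theta\Big(\Big\{\frac q{1-q}-\frac{q\kappa}{(1-\ell)^{1/(2m)}}\Big\}_+,\ \ell\Big). \tag{3.3}$$

Note that $\kappa\asymp n^2\lambda^{2+1/(2m)}/p$.

**Theorem 3.** *For $x\ge0$ and $\rho>0$, the following hold.*

*(1) $\max\{\mathcal E_\infty(x),\mathcal E_0(\kappa)\}\le\mathcal E(x,\rho)\le1$.*

*(2) $\mathcal E(x,\rho)=1$ if and only if $x\le2m-1$.*

*(3) Uniformly in $x$, $\mathcal E(x,\rho)-\mathcal E_\infty(x)\to0$ as $\rho\to\infty$, and $\mathcal E(x,\rho)-\mathcal E_0(\kappa)\to0$ as $\rho\to0$.*

**Corollary 1.** *Under (C.1)–(C.4),*

$$\mathrm{RE}_1\to1\iff\min\{(x-2m+1)_+,\ \kappa\}\to0,\qquad \mathrm{RE}_1\to0\iff\min(x,\kappa)\to\infty .$$

*For every fixed $d$, the first condition is sufficient for $\mathrm{RE}_d\to1$, and the second is necessary for $\mathrm{RE}_d\to0$.*

The threshold $2m-1$ differs from the spectral threshold of Baik et al. (2005), below which the leading eigenvector carries no information. For $x\le 2m-1$ the optimum in (3.1) has $q=r$. So when $m=2$, the least favorable loading is recovered with squared cosine $3/4$, and the principal structure still brings no gain.

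## 4. ADAPTIVE ESTIMATION BASED ON SHRINKAGE

When $\rho\to\infty$, a simpler estimator suffices. Let $J=\min(K,\lceil\rho^{1/4}/h\rceil)$, and let $\mathbb Y_{(J)}$ hold the first $J$ columns of $\mathbb Y$. The rule of Efron and Morris (1972) gives

$$\hat\mu=(h/p)^{1/2}\,\mathbb Y_{(J)}\big\{I-(p-J-1)(\mathbb Y_{(J)}^\top\mathbb Y_{(J)})^{-1}\big\}\mathbf 1_J. \tag{4.1}$$

**Theorem 4.** *Assume (C.1)–(C.4) and $p/n^{1/(2m+1)}\to\infty$. Then $\mathrm{RE}_d=\mathcal E_\infty(x)+o(1)$ for every fixed $d$ and every sequence $\lambda$. The estimator (4.1), transferred to the regression model by Lemma 1, does not depend on $d$ or $\lambda$. It attains both $R\{\mathcal P_d(\lambda)\}$ and $R(\mathcal V)$ up to $o(\tau/h)$.*

## 5. A NUMERICAL ILLUSTRATION

Take $m=2$, which corresponds to the two derivatives assumed by Jiang et al. (2013). Table 1 evaluates (3.2). Under (C.1)–(C.4), its entries are asymptotic lower bounds on $\mathrm{RE}_d$, and they are exact when $p\gg n^{1/5}$.

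Table 1: The risk ratio $\mathcal E_\infty(x)$ for $m=2$

| $x=n\lambda/(p\sigma^2)$ | $\le3$ | 10 | 30 | 100 | 1000 |
|---|---|---|---|---|---|
| ratio | 1 | 0.897 | 0.726 | 0.549 | 0.312 |

Halving the risk of VCM thus requires $\lambda$ of at least about $148\,p\sigma^2/n$. When $p\ll n^{1/5}$, the ratio tends to one for every fixed $x$, and a gain requires $\lambda\gtrsim(p/n^2)^{4/9}$.

## 6. CONCLUSION

Under (C.1)–(C.4), the worst-case pointwise advantage of PVCM is limited by the strength of the principal functions, however few they are. This does not contradict fixed-$p$ limit theory, in which $x$ and $\kappa$ both diverge. It shows how far that theory can be made uniform.

For $d\ge2$ and $p=O(n^{1/(2m+1)})$ we have proved only the lower bound. We have not treated designs whose second moments vary with $U$. The estimator in Theorem 2 uses $\lambda$, and both estimators use $m$, $L$ and $\sigma$.

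## APPENDIX: TECHNICAL DETAILS

(C.1) (*Design*). $U$ is uniform on $[0,1]$ and $E(XX^\top|U)=I_p$. For a fixed $C_0$ and all unit vectors $\nu$, $E[\exp\{(\nu^\top X)^2/C_0\}\,|\,U]\le2$.

(C.2) (*Errors*). $\varepsilon\sim N(0,\sigma^2)$ is independent of $(X,U)$.

(C.3) (*Classes*). $m,L,\sigma,d$ are fixed. The number $\lambda$ may depend on $n$, and $\mathcal P_d(\lambda)$ is nonempty.

(C.4) (*Dimension*). $p\to\infty$, and $p\le n^{r-\epsilon_0}$ for some fixed $\epsilon_0>0$.

These imply $h\to0$ and $Kh\asymp p^{1/(2m)}$. Stochastic orders are uniform over the parameters considered, and "whp" means with probability tending to one. The constants $c,C$ do not depend on $n$. Write $t(f)=(h/p)^{1/2}\sum_k f_k$.

We begin with the inequality of Taikov (1968). For $\alpha,\alpha'>0$,

$$\pi^{-1}\int_0^\infty(\alpha+\alpha'\omega^{2m})^{-1}d\omega=c_m\alpha^{-r}\alpha'^{\,r-1}.$$

Apply Cauchy–Schwarz with $\alpha=r/y$ and $\alpha'=(1-r)/\ell$, and use $\omega_k\ge\pi kh$. This gives

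$$t(f)^2\le c_m\Theta(y,\ell)\quad\text{if}\quad \sum f_k^2\le py,\quad\sum\omega_k^{2m}f_k^2\le p\ell. \tag{A.1}$$

Let $F(\omega)=\{c_m\Theta(y,\ell)\}^{-1/2}(\alpha+\alpha'\omega^{2m})^{-1}$. Differentiating the integral in $\alpha$ and $\alpha'$ shows that

$$\frac1\pi\int_0^\infty F^2=y,\qquad\frac1\pi\int_0^\infty\omega^{2m}F^2=\ell,\qquad\Big(\frac1\pi\int_0^\infty F\Big)^2=c_m\Theta(y,\ell). \tag{A.2}$$

Cauchy–Schwarz and (2.2) also give, for $j\ge1$,

$$(h/p)^{1/2}\sum_{k>j}|M_k|\le C(jh)^{1/2-m}. \tag{A.3}$$

**Lemma 1.** *To bound $hR(\mathcal F)/\tau$ up to $o(1)$ for $\mathcal F\subset\mathcal V$, one may work in (2.3), with $\sigma^2$ multiplied by a deterministic factor $1+o(1)$. For a lower bound, restrict to $\theta=0$ and $M_k=0$ for $k>K$. For an upper bound, it suffices to bound $E\min(|\hat\mu-\mu|^2,C_1)$ for every fixed $C_1$.*

**Proof.** Regress $Y$ on the isotropic vector $\Psi=(\phi_0(U),\dots,\phi_K(U))^\top\otimes X$, and let $\hat\Gamma=n^{-1}\sum\Psi_i\Psi_i^\top$. Rudelson (1999) proved

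$$E\|\hat\Gamma-I\|\le C(n^{-1}\log n)^{1/2}(E|\Psi|^{\log n})^{1/\log n}$$

whenever the right side is below one. Here it is $O\{(pK/n)^{1/2}\log n\}=o(1)$. Hence $(1+\eta_n)^{-1}I\preceq\hat\Gamma\preceq(1+\eta_n)I$ whp, for some $\eta_n\to0$. Given such a design, the least squares estimator is Gaussian with covariance $\sigma^2\hat\Gamma^{-1}/n$.

In the restricted model this estimator is unbiased and sufficient. It can be simulated by adding noise to observations of the coefficients with variance $\sigma^2/\{n(1+\eta_n)\}$. This proves the claim for lower bounds.

For upper bounds, add noise to make the covariance $(1+\eta_n)\sigma^2I/n$. The conditional bias is $\Delta=\hat\Gamma^{-1}n^{-1}\sum\Psi_iX_i^\top\beta_{>K}(U_i)$, where $\beta_{>K}$ is the series remainder. The summands have mean zero, so $n|\Delta|^2=O_p(pK^{1-2m})=o_p(1)$. The resulting data are therefore within $o(1)$ of the Gaussian model in total variation. The error in $\theta$ and the remainder in (A.3) are both $o_p(1)$ in units of $(\tau/h)^{1/2}$. So bounds on truncated risk transfer.

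To remove the truncation, use the pilot estimator $\tilde\beta=n^{-1}\sum_iX_iY_i\sum_{0\le k\le1/h}\phi_k(U_i)$. Its squared bias is $O(\tau/h)$ by (A.3). Since $\sup|\beta|\le C$, its fourth central moment is $O\{p^2(nh)^{-2}+p^2(nh)^{-3}\}=O\{(\tau/h)^2\}$.

Project the transferred estimator on the ball of radius $C_2(\tau/h)^{1/2}$ about $\tilde\beta$. If the ball contains $\beta(u_0)$, the normalized loss does not increase and is at most $4C_2^2$. Otherwise the loss is at most four times that of $\tilde\beta$, and this event contributes $O(C_2^{-2})$. Let $C_2\to\infty$ slowly. □

We next record some facts about (3.1). Every feasible point satisfies

$$(1-q)\Theta(y,\ell)\le\Big(\frac qr\Big)^r\Big(\frac{1-q}{1-r}\Big)^{1-r}\le1, \tag{A.4}$$

and the second inequality is strict unless $q=r$. Hence a point of value at least $\epsilon$ has $q,1-q,y,\ell\ge c(\epsilon)$. Using $v\le\psi_q(v)+\{\psi_q(v)/q\}^{1/2}$ and splitting the integral at $s=1/\rho$, we also get

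$$\int v\le\int\psi_q(v)+\Big\{\frac1{q\rho}\int\psi_q(v)\Big\}^{1/2}+1-\ell. \tag{A.5}$$

**Lemma 2.** *Fix $\epsilon>0$. For small $\delta>0$, a feasible point of value at least $\epsilon$ can be changed, losing at most $C(\epsilon)\delta$ in value, so that*

$$y+\int v\ge x+\delta(1+x),\qquad\ell+\int(\rho s)^{2m}v\le1-\delta,\qquad y+\int\psi_q(v)\le\frac{(1-\delta)q}{1-q}.$$

*Consequently $\mathcal E(x',\rho')-\mathcal E(x,\rho)\to0$ if $(1+x')/(1+x)\to1$ and $\rho'/\rho\to1$.*

**Proof.** We have $y+\int v\ge c(1+x)$. Multiply $(y,v)$ by $\alpha=1+\delta/c$, and subtract $(1+1/c)\delta$ from $\ell$. Replace $q$ by $q'$, where $1-q'=(1-\delta)\alpha^{-2}(1-q)$. The first two inequalities are immediate. The third follows from $\psi_{q'}(\alpha v)\le\alpha^2(q'/q)\psi_q(v)$. The new point is feasible for all nearby $(x',\rho')$, which gives the last claim. □

By Lemma 2, factors $1+o(1)$ in $\sigma^2$ are immaterial, and we suppress them.

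The next lemma is a Marchenko–Pastur law, proved by the standard Gaussian method of Pastur and Shcherbina (2011). We include the proof because $K/p$ is unrestricted.

**Lemma 3.** *Fix $\eta\in(0,1)$. Let $N$ be a $(p-1)\times K$ standard Gaussian matrix. Let $T$ be diagonal with $0\preceq T\preceq I/\eta$ and $\mathrm{tr}\,T^2\le(1-\eta)p$. Put*

$$D=T(I+T)^{-1},\qquad\Lambda=(p+\mathrm{tr}\,T)I-NDN^\top .$$

*Then $cpI\preceq\Lambda\preceq CpI$ whp, where $c,C$ depend only on $\eta$. Uniformly in $K$, $T$ and deterministic unit vectors $\nu,\nu'$,*

$$\mathrm{tr}\,\Lambda^{-1}=1+o_p(1),\qquad \nu^\top N^\top\Lambda^{-1}N\nu'=\nu^\top(I+T)\nu'+o_p(1),$$

$$p|\Lambda^{-1}N\nu|^2=\frac{|(I+T)\nu|^2}{1-\mathrm{tr}\,T^2/p}+o_p(1).$$

**Proof.** The entries of $D$ satisfy $d_k\le1/(1+\eta)$ and $\sum d_k^2\le p$. Define

$$W=\frac{NDN^\top-(\mathrm{tr}\,D)I}{p},\qquad\Phi(e)=\frac1e+\frac1p\sum_k\frac{ed_k^2}{1-ed_k},\quad0<e<\frac1{\max d_k}.$$

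Then $\Lambda=p\{\Phi(1)I-W\}$. The function $\Phi$ is convex and has bounded derivatives near 1, with $\Phi'(1)=-1+\mathrm{tr}\,T^2/p\le-\eta$. Choose $c_0=c_0(\eta)>0$ so that every $z$ within $4c_0$ of $\Phi(1)$ equals $\Phi\{e(z)\}$ for some $e(z)$ near 1 with $\Phi'\{e(z)\}\le-\eta/2$.

*Location of the spectrum.* Bernstein's inequality for weighted chi-squares and a net of the sphere give $\|W\|\le C$ whp and $E\|ND\|^j\le C_jp^{j/2}$. Omitting indices with $d_k=0$,

$$\lambda_{\max}(NDN^\top)=\max_{|b|=1,\ \gamma}\Big\{2b^\top N\gamma-\sum\gamma_k^2/d_k\Big\}.$$

Compare $b^\top N\gamma$ with $|\gamma|\zeta^\top b+\xi^\top\gamma$, where $\zeta,\xi$ are independent standard Gaussian vectors. The increment variance of the latter exceeds that of the former by

$$(|\gamma|-|\gamma'|)^2+2(1-b^\top b')(|\gamma||\gamma'|-\gamma^\top\gamma')\ge0 .$$

The Sudakov–Fernique inequality allows a common mean function (Vitale, 2000). Together with $2|\gamma||\zeta|\le|\zeta|^2/e+e|\gamma|^2$, it yields $E\lambda_{\max}(W)\le\inf_e\Phi(e)\le\Phi(1)-4c_0$. The Poincaré inequality gives $\mathrm{var}\,\lambda_{\max}(W)\le4E\|ND\|^2/p^2\to0$. So the event $\mathcal G=\{-CI\preceq W\preceq(\Phi(1)-3c_0)I\}$ holds whp.

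*The self-consistent equation.* For $|z-\Phi(1)|\le2c_0$ put $G=\varphi(zI-W)/p$. Here $\varphi\ge0$ is a fixed smooth function of compact support that equals $1/w$ near all values $w$ that the spectrum of $zI-W$ can take on $\mathcal G$.

The map $W\mapsto\varphi(zI-W)$ is Lipschitz in Frobenius norm, so $\|dG\|_F\le Cp^{-2}\|ND\|\,\|dN\|_F$. By the Poincaré inequality, $\mathrm{tr}\,G$ and $\nu^\top N^\top GN\nu'$ have variances $O(1/p)$. Changing the sign of a column $N_k$ leaves $G$ unchanged. Hence $E(N^\top GN)$ is diagonal, with entries $\chi_k\in[0,C]$. Let $\bar e=\bar e(z)=E\,\mathrm{tr}\,G\in[c,C]$.

Gaussian integration by parts gives $\chi_k=\bar e+E\sum_i\{(\partial G/\partial N_{ik})N_k\}_i$. On $\mathcal G$ the sum equals $d_k(\mathrm{tr}\,G\cdot N_k^\top GN_k+N_k^\top G^2N_k)$. Everywhere it is bounded by $Cd_k|N_k|^2/p$. Therefore, uniformly in $k$,

$$\chi_k=\bar e+d_k\{\bar e\chi_k+o(1)\}.$$

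It follows that $1-d_k\bar e\ge c$ and $\chi_k=\bar e/(1-d_k\bar e)+o(1)$. Moreover,

$$1+o(1)=E\,\mathrm{tr}\{(zI-W)G\}=z\bar e-p^{-1}\sum d_k(\chi_k-\bar e).$$

Substituting, and using $\sum d_k^2\le p$, we obtain $z=\Phi\{\bar e(z)\}+o(1)$.

*Choice of root.* Let $|z-\Phi(1)|\le c_0$ and $z_0=\Phi(1)-2c_0$. For large $p$ we have $\bar e(z)<\bar e(z_0)$, whereas $\Phi\{\bar e(z)\}\ge\Phi\{\bar e(z_0)\}+c_0/2$. By convexity, $\Phi'\{\bar e(z)\}\le-c$. Hence $\bar e(z)=e(z)+o(1)$, and

$$\nu^\top N^\top GN\nu'=\sum_k\frac{\nu_k\nu_k'\,e(z)}{1-d_ke(z)}+o_p(1).$$

Taking $z=\Phi(1)$ proves the first two limits. For $\nu'=\nu$, the left side is convex in $z$ on $\mathcal G$, with derivative $-p|GN\nu|^2$. The sum on the right has a bounded second derivative. Comparing difference quotients proves the third limit. □

We now add a rank-one signal through a Schur complement, in the spirit of Benaych-Georges and Nadakuditi (2012).

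**Lemma 4.** *Let $\mathbb Y=bg^\top+\mathbb Z$ with $|b|=1$, and let $T,D$ be as in Lemma 3. Suppose that $a\in\mathbb R^K$ and $|a|^2+|Tg|^2\le Cp$. Put*

$$H=(p+\mathrm{tr}\,T)I-\mathbb YD\mathbb Y^\top,\qquad \zeta=\mathbb Y(I+T)^{-1}a .$$

*There is a random vector $b^\circ$ with $b^\top b^\circ=1$ such that*

$$Hb^\circ-\zeta=\{p-g^\top(Tg+a)+o_p(p)\}\,b,\qquad|b^\circ|^2=\frac{p+|Tg+a|^2}{p-\mathrm{tr}\,T^2}+o_p(1).$$

*Whp, all eigenvalues of $H$ except the smallest are at least $c(\eta)p$. If also $g^\top Tg\le(1-\eta)p$, then $cpI\preceq H\preceq CpI$ whp and $\mathrm{tr}\,H^{-1}=1+o_p(1)$.*

**Proof.** Rotate so that $b$ is the first coordinate vector. The first row of $\mathbb Y$ is then $\xi^\top$ with $\xi\sim N(g,I)$. The other rows form an independent matrix $N$, and the lower right block of $H$ is $\Lambda$.

Put $w=(I+T)^{-1}(T\xi+a)$ and $b^\circ=(1,\Lambda^{-1}Nw)$. The last $p-1$ coordinates of $Hb^\circ-\zeta$ vanish. Both $|w|^2$ and $|D\xi|^2$ are at most $Cp$ whp. By Lemma 3, applied given $\xi$, the first coordinate is

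$$p+\mathrm{tr}\,T-\xi^\top w-\xi^\top DN^\top\Lambda^{-1}Nw=p+\mathrm{tr}\,T-\xi^\top(T\xi+a)+o_p(p).$$

By Chebyshev's inequality,

$$\xi^\top(T\xi+a)=g^\top(Tg+a)+\mathrm{tr}\,T+o_p(p),\qquad|T\xi+a|^2=|Tg+a|^2+\mathrm{tr}\,T^2+o_p(p).$$

With Lemma 3, these give both formulas. The first eigenvalue claim follows by interlacing.

Taking $a=0$ shows that the Schur complement of $\Lambda$ in $H$ is $p-g^\top Tg+o_p(p)$, and that $|\Lambda^{-1}ND\xi|\le C$ whp. The block triangular factorization of $H$ then gives the two-sided bound. Finally, interlacing gives $\mathrm{tr}\,H^{-1}=\mathrm{tr}\,\Lambda^{-1}+O_p(1/p)$. □

From now on write $P_q=pq/(1-q)$.

**Lemma 5.** *Fix $\eta>0$ and let $q\in[\eta,1-\eta]$. Suppose $0\le v_k\le\sqrt p$ and $\sum\{f_k^2+\psi_q(v_k)\}\le(1-\eta)P_q$. Let $b$ be uniform on the unit sphere and $g_k\sim N(f_k,v_k)$, all independent. For $\mathbb Y=bg^\top+\mathbb Z$,*

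$$E|b-E(b|\mathbb Y)|^2\ge1-q-o(1).$$

**Proof.** Reveal one extra column with $v_0=0$ and $f_0^2\ge\eta P_q$, chosen so that the sum equals $P_q$. This can only lower the Bayes risk. Put

$$S=\mathrm{diag}\Big(\frac{qv_k}{1+qv_k}\Big),\qquad T=\frac{1-q}qS,\qquad a=\frac{1-q}q(I-S)f .$$

Then $S_kv_k=S_k^2(v_k+1/q)=\psi_q(v_k)$, so $\mathrm{tr}\,T^2\le(1-q)p$. The three quantities below have variances $O(p^{3/2})$, and computing their means gives

$$g^\top(Tg+a)=p+o_p(p),\qquad g^\top a\ge\eta p+o_p(p),\qquad p+|Tg+a|^2=\frac{p-\mathrm{tr}\,T^2}q+o_p(p).$$

So whp all of Lemma 4 applies given $(b,g)$, with $\eta/2$ in place of $\eta$. Hence $\hat b=qH^{-1}\zeta=qb^\circ+o_p(1)$ and $|\hat b|^2=q+o_p(1)$.

Given $b$, the columns are independent $N(f_kb,\ I+v_kbb^\top)$. The posterior density on the sphere is therefore proportional to

$$\exp\sum_k\frac{v_k(b^\top\mathbb Y_k)^2/2+f_kb^\top\mathbb Y_k}{1+v_k}\ \propto\ \exp\frac{-b^\top Hb/2+qb^\top\zeta}{1-q}.$$

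This is the restriction to the sphere of the density of $Q=N\{\hat b,(1-q)H^{-1}\}$. The covariance of $Q$ has trace $1-q+o_p(1)$ and norm at most $C/p$. So for any fixed $\delta>0$, whp $Q$ gives mass at least $1/2$ to the shell of radii $1\pm\delta$. Its log density is $Cp$-Lipschitz on the ball of radius 2.

Polar coordinates and the Gaussian tail bound now give, for every unit $\nu$ and every $\epsilon>\delta$,

$$\Pr\{\nu^\top(b-\hat b)>\epsilon\,|\,\mathbb Y\}\le2\exp\{Cp\delta-cp(\epsilon-\delta)^2\}.$$

Take $\delta$ small compared with $\epsilon^2$, and then let $\epsilon\to0$. This yields $|E(b|\mathbb Y)|^2\le q+o_p(1)$. The Bayes risk is $1-E|E(b|\mathbb Y)|^2$, so the lemma follows. □

**Proof of Theorem 1.** The prior combines an extremal bump, as in Donoho and Liu (1991), with a Gaussian prior of the type used by Pinsker (1980). Fix $\epsilon>0$. We may assume $\mathcal E>2\epsilon$. Take a point of value at least $\mathcal E-\epsilon$, and apply Lemma 2 with a small fixed $\delta$. By (A.5), $x+\int v\le C(1+\rho^{-1/2})$. Hence $hx\to0$ and $h\int v\to0$.

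*Discretization.* For $d\le k\le K$, let $f_k=(ph)^{1/2}F(\omega_k)$, and let $v_k$ be the average of $v$ over $((k-d)/p,(k-d+1)/p]$. Set $f_k=v_k=0$ for other $k$. The sums involving $f$ are Riemann sums for (A.2). Jensen's inequality gives $\sum\psi_q(v_k)\le p\int\psi_q(v)$, and in particular $v_k=O(p)$.

For $k>d$ and $s$ in the $k$th interval, $\omega_k\le\rho s(k+1)/(k-d)$. Any fixed number of initial indices contributes $O(h^{2m})$ to $p^{-1}\sum\omega_k^{2m}v_k$. So this sum is at most $\int(\rho s)^{2m}v+o(1)$. The part of $\int v$ lost beyond index $K$ is $O\{(Kh)^{-2m}\}=o(1)$.

At most $O(\sqrt p)$ indices have $(1+\omega_k^{2m})v_k>\sqrt p$. For these, replace $(f_k,v_k)$ by $(\{f_k^2+v_k\}^{1/2},0)$. This preserves second moments and does not decrease $t(f)$. It raises $\sum\{f_k^2+\psi_q(v_k)\}$ by $O(\sqrt p)$, because $v-\psi_q(v)\le1/q$. By (A.1) and (A.2), $t(f)$ is bounded and $t(f)^2\ge c_m\Theta(y,\ell)-o(1)$.

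*The prior.* Draw $g_k\sim N(f_k,v_k)$, and draw $b$ uniformly from the unit sphere of the last $p-d+1$ coordinates. Let $M$ be $bg^\top$ with $(px)^{1/2}$ added in each position $(j,j)$, $j<d$. These added entries contribute $o(p)$ to the roughness in (2.2). The matrix $MM^\top/p$ has eigenvalue $x$ with multiplicity $d-1$ and eigenvalue $|g|^2/p$, and all its other eigenvalues are zero.

Each of $\sum g_k^2$ and $\sum\omega_k^{2m}g_k^2$ has variance at most $4\sqrt p$ times its mean. The margins in Lemma 2 therefore put $\beta$ in $\mathcal P_d(\lambda)$ whp. Also $\mathrm{var}\,t(g)\le h\int v\to0$.

Given an estimator of $\mu$, keep its last $p-d+1$ coordinates and project them on the ball of radius $t(f)+1$. Call the result $\tilde\mu$. The loss $|\tilde\mu-t(f)b|^2$ is bounded, so events of vanishing probability are negligible. By Lemma 5 in dimension $p-d+1$, the maximal risk is at least

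$$E|\tilde\mu-t(f)b|^2-o(1)\ge c_m(1-q)\Theta(y,\ell)-o(1).$$

Letting $\delta\to0$ and then $\epsilon\to0$ gives $hR\{\mathcal P_d(\lambda)\}/\tau\ge c_m\mathcal E-o(1)$.

*The VCM risk.* The point $q=r$, $y=2m-1$, $\ell=1$, $v=0$ has value one. So the case $\lambda=0$ gives $hR(\mathcal V)/\tau\ge c_m-o(1)$.

Conversely, consider $(h/p)^{1/2}\sum\mathbb Y_k/(1+\omega_k^{2m})$. Its squared bias is at most $h\sum\omega_k^{2m}(1+\omega_k^{2m})^{-2}$, and its total variance is $h\sum(1+\omega_k^{2m})^{-2}$. These add to at most $c_m$. □

**Proof of Theorem 2.** Now $M=bg^\top$ and $\mu=t(g)b$, and we choose the sign of $b$ so that $t(g)\ge0$. We have $\sum\omega_k^{2m}g_k^2\le p$ and $|g|^2\ge px'$, where $x'=(x-\omega_K^{-2m})_+$. By Lemma 2, $\mathcal E(x',\rho)=\mathcal E(x,\rho)+o(1)$. Fix a small $\epsilon>0$ and put $R_*=c_m\mathcal E(x',\rho)+\epsilon$.

*Step 1: reduction to a list of directions.* We shall construct from $\mathbb Y$ a subspace $V$, of dimension bounded in terms of $\epsilon$, such that whp

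$$\mathrm{dist}(\mu,V)^2\le(1+\epsilon)^2R_*+4\epsilon. \tag{A.6}$$

To see that this suffices, let $\mathbb Z'$ be an independent copy of $\mathbb Z$. The matrices $\mathbb Y+p^{-1/8}\mathbb Z'$ and $\mathbb Y'=\mathbb Y-p^{1/8}\mathbb Z'$ are independent. Build $V$ from the first, whose noise variance is $1+o(1)$. Let $\hat\mu$ be the projection of $(h/p)^{1/2}\sum\mathbb Y_k'$ on $V$. Then

$$|\hat\mu-\mu|^2=\mathrm{dist}(\mu,V)^2+O_p(Khp^{-3/4})=\mathrm{dist}(\mu,V)^2+o_p(1).$$

Lemma 1 and $\epsilon\to0$ then give the upper bound, and Theorem 1 gives the lower bound.

*Step 2: small and large targets.* If $t(g)^2\le R_*+\epsilon$, then (A.6) holds for any $V$.

Include in $V$ the vector $(h/p)^{1/2}\sum_{k\le\epsilon/h}\mathbb Y_k$. By (A.3), it equals $\{t(g)+O(\epsilon^{1/2-m})\}b$ plus noise of squared norm at most $2\epsilon$ whp. So (A.6) holds whenever $t(g)$ exceeds some constant $t_{\max}(\epsilon)$.

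Cover the remaining range by finitely many intervals $[t,(1+\epsilon)t]$ with $t^2\ge R_*+\epsilon$. Fix one of them and put $q=1-R_*/t^2$, which is bounded away from 0 and 1. For any fixed $\delta>0$, it is enough to add boundedly many vectors to $V$ so that

$$\mathrm{dist}(b,V)^2\le1-q+C(\epsilon)\delta\quad\text{whp, whenever }t(g)\ge t. \tag{A.7}$$

*Step 3: least favorable weights.* Let $\mathcal C$ be the compact convex set of pairs $(f,w)\in\mathbb R^K\times\mathbb R^K$ with

$$w_k\ge f_k^2,\qquad\sum w_k\ge px',\qquad\sum\omega_k^{2m}w_k\le p,\qquad t(f)\ge t .$$

It contains $(g,(g_k^2))$ for every $g$ in (A.7), so we may assume it is nonempty. For a vector $a$ and a diagonal matrix $S$, define

$$\mathcal J(a,S;f,w)=\sum_k\{(2S_k-S_k^2)w_k+2a_k(1-S_k)f_k-a_k^2-S_k^2/q\}.$$

This is affine in $(f,w)$. Writing $v_k=w_k-f_k^2$, its unique maximizer is $S_k=qv_k/(1+qv_k)$, $a_k=(1-S_k)f_k$. The maximum is $\mathcal I(f,w)=\sum\{f_k^2+\psi_q(v_k)\}$.

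Let $\mathcal I_*$ be the minimum of $\mathcal I$ on $\mathcal C$. We claim that $\mathcal I_*>P_q$. Otherwise take a minimizer, and set $y=\sum f_k^2/p$, $\ell=\sum\omega_k^{2m}f_k^2/p$, and $v(s)=v_k$ on $((k-1)/p,k/p]$. This point satisfies (3.1) with $x'$. By (A.1), $R_*=(1-q)t^2\le c_m\mathcal E(x',\rho)$, a contradiction.

Let $(a,S)$ be the maximizer belonging to a minimizer of $\mathcal I$. At that minimizer, $\mathcal I$ and the affine function $\mathcal J(a,S;\cdot)$ have the same value and gradient. First order optimality gives $\mathcal J(a,S;\cdot)\ge\mathcal I_*$ on $\mathcal C$. Also $|a|^2+\mathrm{tr}\,S^2/q\le\mathcal I_*$.

Multiply $(a,S)$ by $P_q/\mathcal I_*<1$. Since $\mathcal J$ is concave in $(a,S)$ and vanishes at zero, we obtain weights, not depending on $g$, with

$$0\preceq S\preceq I,\qquad|a|^2+\mathrm{tr}\,S^2/q\le P_q,\qquad2A_1-A_2\ge P_q \tag{A.8}$$

for every $g$ in (A.7). Here $A_1=g^\top(Sg+a)$ and $A_2=|Sg+a|^2+\mathrm{tr}\,S^2/q$. In particular, $A_1\ge P_q/2$ and $A_1^2\ge P_qA_2$.

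*Step 4: the case $A_1\ge C_3p$.* Add to $V$ the vector $\mathbb Ya$ and the leading eigenvector of $\mathbb YS\mathbb Y^\top$. By (A.8) and the net bound used in Lemma 3, whp

$$|\mathbb Ya-(g^\top a)b|\le Cp,\qquad\|\mathbb YS\mathbb Y^\top-(\mathrm{tr}\,S)I-(g^\top Sg)bb^\top\|\le C\{p+(p\,g^\top Sg)^{1/2}\}.$$

One of $g^\top a$ and $g^\top Sg$ is at least $C_3p/2$. For a large enough constant $C_3$, (A.7) follows directly in the first case and by the Davis–Kahan inequality in the second.

*Step 5: the case $P_q/2\le A_1<C_3p$.* A geometric grid of bounded size, not depending on $g$, contains some $\vartheta\in[(1-\delta)p/A_1,\ p/A_1]$. For each grid value, form $H$ and $\zeta$ as in Lemma 4 from $T=\vartheta S$ and the vector $\vartheta a$. Add two vectors to $V$. The first is a unit eigenvector $\nu$ for the smallest eigenvalue of $H$. The second is $\tilde b=H^+(I-\nu\nu^\top)\zeta$, where $H^+$ is the Moore–Penrose inverse.

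For the grid value just singled out,

$$|Tg+\vartheta a|^2+\mathrm{tr}\,T^2/q=\vartheta^2A_2\le p^2/P_q=p(1-q)/q .$$

So $\mathrm{tr}\,T^2\le(1-q)p$, $T\preceq2\{(1-q)/q\}I$ and $|Tg|^2\le Cp$. Lemma 4 therefore gives

$$|b^\circ|^2\le1/q+o_p(1),\qquad|Hb^\circ-\zeta|\le\delta p+o_p(p).$$

Whp $H\succeq cpI$ on the orthogonal complement of $\nu$, with $c$ independent of $\delta$. Hence $|(I-\nu\nu^\top)b^\circ-\tilde b|\le C\delta$, and so $\mathrm{dist}(b^\circ,V)\le C\delta$. Finally,

$$|b-qb^\circ|^2=1-2q+q^2|b^\circ|^2\le1-q+o_p(1).$$

This proves (A.7). □

**Proof of Theorem 3.** (1) The upper bound is (A.4). Taking $v=0$, $\ell=1$ and $q=y/(1+y)$ gives $\mathcal E\ge\mathcal E_\infty$.

For the other lower bound we use the extremal problem of Ermakov (1990):

$$\min\Big\{\int v^2:\ v\ge0,\ \int v\ge x,\ \int(\rho s)^{2m}v\le1-\ell\Big\}=\kappa(1-\ell)^{-1/(2m)}. \tag{A.9}$$

To verify it for $x>0$, take $v_*=\alpha\{1-(s/s_0)^{2m}\}_+$ with both constraints active. Then $(\rho s_0)^{2m}=(4m+1)(1-\ell)/x$ and $\int v_*^2=2(2m+1)x^2/\{(4m+1)s_0\}$, which is the stated value. Every feasible $v$ has $\int vv_*\ge\int v_*^2$, so $v_*$ is optimal. Since $\psi_q(v)\le qv^2$, using $v_*$ in (3.1) gives $\mathcal E\ge\mathcal E_0$.

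(2) Sufficiency follows from (1). Conversely, suppose the values of a sequence of feasible points tend to one. By (A.4), $q\to r$, $\ell\to1$ and $y\to2m-1$, so $\int\psi_q(v)\to0$. Then (A.5) gives $\int v\to0$, and hence $x\le2m-1$.

(3) It suffices to consider points of value at least $\epsilon$. We have $v-\psi_q(v)\le\min(v,1/q)$. Splitting at $s=\rho^{-1/2}$ gives

$$\int\{v-\psi_q(v)\}\le q^{-1}\rho^{-1/2}+\rho^{-m}.$$

As $\rho\to\infty$, it follows that $q/(1-q)\ge\max\{y,\ x-o(1)\}$. So the value is at most $\mathcal E_\infty(x)+o(1)$.

For $\rho\to0$ we argue along subsequences. If $x$ is bounded, then $\kappa\to0$ and $\mathcal E_0(\kappa)\to1$, so (1) suffices. If $x\to\infty$, fix $\eta>0$. Both $y$ and $\int_{\{v>\eta\}}v$ are bounded, so $\int_{\{v\le\eta\}}v\ge\{1-o(1)\}x$. By (A.9),

$$\int\psi_q(v)\ge\{1-o(1)\}(1+\eta)^{-1}q\kappa(1-\ell)^{-1/(2m)}.$$

The left side is bounded. Inserting this inequality in (3.1) and letting $\eta\to0$ bounds the value by $\mathcal E_0(\kappa)+o(1)$. □

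**Proof of Corollary 1.** By (3.3) and (A.4), $\mathcal E_0$ is positive and nonincreasing, and is below one for $\kappa>0$. It tends to 1 at zero and to 0 at infinity. The claims for general $d$ thus follow from Theorems 1 and 3(1).

For the converses we use Theorem 2 and the fact that $\mathcal E$ is nonincreasing in both arguments. Suppose $x\ge2m-1+\delta$ and $\kappa\ge\delta$ along a subsequence. Along a further subsequence, either $\rho$ is bounded below or $\rho\to0$. Then Theorem 3(2) or 3(3), respectively, keeps $\mathcal E$ away from one.

If $x,\kappa\to\infty$, replace $\rho$ by $\min(\rho,1/x)$. The new $\kappa$ still diverges, so Theorem 3(3) gives $\mathcal E\to0$. □

**Proof of Theorem 4.** Here let $M$ denote the first $J$ columns only, and note that $J=o(p)$. For $p>J+1$, Matsuda (2022, Theorem 3.1) proved that the Efron–Morris estimator $\hat M$ satisfies

$$E(\hat M-M)^\top(\hat M-M)\preceq pI-p^2(M^\top M+pI)^{-1}+2(J+1)I .$$

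Put $\mu_J=(h/p)^{1/2}M\mathbf 1_J$. It follows that

$$E|\hat\mu-\mu_J|^2\le\mu_J^\top(I+MM^\top/p)^{-1}\mu_J+2J(J+1)h/p .$$

The last term is $O(\rho^{-1/2})$. Since $Jh\to\infty$, (A.3) gives $|\mu-\mu_J|\to0$.

The first term on the right vanishes if $\Sigma_\beta=0$. Otherwise it is the maximum of $t(M^\top\nu)^2/(1+y_\nu)$ over unit vectors $\nu$ in the range of $\Sigma_\beta$, where $y_\nu=|M^\top\nu|^2/p$. By (2.2), $y_\nu\ge x-\omega_J^{-2m}$. By (A.1), the maximum is therefore at most $c_m\mathcal E_\infty(x)+o(1)$. The same argument with $x=0$ covers $\mathcal V$. Theorems 1 and 3(1) supply the matching lower bounds. □
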